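# Multi-Instance AUC Optimization: What Is Lost by Flattening the Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WSAUC framework reduces multi-instance AUC optimization to a noisy label problem by merging all bags with the same label. We determine the statistical cost of this flattening. For bags of $r$ independent instances, we find the minimax excess instance AUC risk, up to logarithmic factors, at every value of the best attainable risk $L$. It is
$$\varepsilon+\min\{(\varepsilon\xi\bar\xi)^{1/3},(\varepsilon r\bar\xi)^{1/2}\},$$
where $\xi=rL$, $\bar\xi=\min\{\xi,1\}$, and $\varepsilon$ is the VC dimension divided by the expected number of positive instances. After flattening, the same formula holds with $\bar\xi$ replaced by $1$. Flattening is therefore harmless in the separable case and in the worst case, but it loses a polynomial factor in between. There are problems on which flattening and max pooling both incur about $\varepsilon^{1/2}$, while $\varepsilon^{2/3}$ is attainable. The optimal rate is achieved by a new objective, the screened AUC risk, which needs neither $L$ nor the class prior.

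**Index Terms:** AUC optimization, multi-instance learning, minimax rates, partial AUC.

## 1 Introduction

The area under the ROC curve (AUC) measures how often a scoring function places a positive instance above a negative one. In multi-instance learning (MIL) [2], such a function must be learned from bags, each labeled only by whether it contains a positive instance. Pooled medical tests are one example.

Xie et al. [1] include this problem in their WSAUC framework. They merge the positive bags into one contaminated set and the negative bags into one clean set, and then maximize the AUC between the two sets or a trimmed version of it, the reversed partial AUC (rpAUC). We call the merging step *flattening*. It preserves the population optimum, and it is what allows MIL to be treated as label noise.

Flattening also forgets which instances shared a bag. If a positive bag contains an obvious positive, its label says nothing about its other members. If it contains none, its label reveals a mistake of the ranking. It is natural to ask how much this information is worth.

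In this work, we answer the question for independent instances. Consider $m$ bags of size $r$, a class prior $\pi\le 1/r$, and a model class whose level sets have VC dimension $d$ and whose best AUC risk is at most $L$. Put
$$\varepsilon=\frac{d}{mr\pi},\qquad \xi=rL,\qquad \bar\xi=\min\{\xi,1\}.$$
Up to logarithms and truncation at $1$, the minimax excess risks with the bags and after flattening are
$$\Psi(\varepsilon,\xi)=\varepsilon+\min\{(\varepsilon\xi\bar\xi)^{1/3},(\varepsilon r\bar\xi)^{1/2}\},\tag{1}$$
$$\Psi_{\rm flat}(\varepsilon,\xi)=\varepsilon+\min\{(\varepsilon\xi)^{1/3},(\varepsilon r)^{1/2}\}.\tag{2}$$

The bound of [1] corresponds to the term $(\varepsilon r)^{1/2}$. The two rates agree when $\xi\le\varepsilon^2$ or $\xi\ge1$, so neither a separable nor a worst-case analysis can tell them apart. At $\xi=\varepsilon$, they are $\varepsilon$ and $\varepsilon^{2/3}$. The lower bound for flattening covers rpAUC with any trimming proportions and any surrogate loss. Max pooling, the other standard reduction, is suboptimal as well.

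To attain (1), we estimate the ROC curve using only the bags in which the candidate model finds no top-ranked instance. The rate also determines the best bag size for a given number of labels.

Sections 2 and 3 give the background. Section 4 places flattening and max pooling in one family of estimators. Section 5 analyzes that family and proves the lower bounds. Section 6 presents the optimal learner, and Section 7 concludes.

## 2 Related Work

MIL with independent instances was studied by Long and Tan [3], Auer et al. [4], and Blum and Kalai [5], the last of whom reduced it to learning with one-sided noise. These results concern realizable classification. Sabato and Tishby [6] showed that the VC dimension of bag classification grows only logarithmically in $r$. Sabato et al. [7] studied the choice of bag size for instance classification.

The closest results on ranking are those of Doran and Ray [8] and Xie et al. [1]. The former show, in a more general generative model, that giving each instance its bag label suffices to learn a good ranking. Theorem 8 of [1] bounds the excess risk of a kernel class by $O(a^{-1}(n_A^{-1/2}+n_B^{-1/2}))$, where $a$ is the gap in positive proportion between two sets of sizes $n_A$ and $n_B$. In our setting $a\asymp1/r$ and $n_A\asymp mr^2\pi$, which gives $(\varepsilon r)^{1/2}$ with a norm bound in place of $d$. Zhu et al. [9] treat the optimization of bag-level AUC. We know of no earlier minimax rate for multi-instance AUC as a function of $L$.

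The affine relation between clean and contaminated AUC appears in [10], and the correction of contaminated ROC curves in [11]. Fast rates for supervised ranking were developed in [12]. For classification from label proportions, Li et al. [13] prove small-loss bounds of the familiar form $1/m+\sqrt{L/m}$, with factors depending on $d$ and $r$. The rate (1) has an additional regime, of order $(\varepsilon r^2L^2)^{1/3}$.

Several of our ingredients are classical. Taking an $r$-th root of the fraction of negative pools is the usual prevalence estimator in group testing [14]. Setting aside positive tests that are already explained is a step in group testing decoders [15]. Selection by optimistic confidence bounds comes from the bandit literature [16], and our lower bounds use Assouad's method [18].

## 3 Preliminary

Let $(X,Y)$ be an instance and its label in $\{0,1\}$. Write $P$ and $N$ for the positive and negative distributions, and $M=\pi P+(1-\pi)N$. A bag consists of $r$ independent copies of $(X,Y)$. The learner sees the instances and the label $Z=\max_iY_i$ for each of $m$ independent bags.

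We assume $\pi\le1/2$ and $\lambda:=r\pi\le1$. A bag is then negative with probability at least $1/4$, and positive with probability between $\lambda/2$ and $\lambda$.

The AUC risk is
$$R(f)=\mathbb E_{X\sim P,\,X'\sim N}\,\ell_{01}(f(X)-f(X')),\qquad \ell_{01}(z)=\mathbb I[z<0]+\tfrac12\mathbb I[z=0].$$
For a model class $\mathcal F$, let $R^*=\inf_{f\in\mathcal F}R(f)$. Let $\mathcal S$ be the family of all level sets $\{f>t\}$ and $\{f\ge t\}$ with $f\in\mathcal F$. We assume that $\mathcal S$ has VC dimension at most $d$, where $d\ge1$, and satisfies the usual measurability conditions. For $L\in[0,1]$, the minimax excess risk is
$$\mathfrak M=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{P,N:\,R^*\le L}\big(\mathbb ER(\hat f)-R^*\big).$$
The output $\hat f$ may lie outside $\mathcal F$. We define two variants by restricting the learner's input.

- For $\mathfrak M_{\rm flat}$, it sees the multiset union of the positive bags and that of the negative bags.
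- For $\mathfrak M_{\max}$, it sees $Z$ and the values $(\max_if(X_i))_{f\in\mathcal F}$ for each bag.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. Put
$$b=\frac{d\log(3mr)}m,\qquad \tilde\varepsilon=\frac b\lambda=\varepsilon\log(3mr).$$
Our excess risk upper bounds are trivial unless $\tilde\varepsilon$ is below a small constant, so we assume this when proving them. "With high probability" means with failure probability $O(1/m)$. Such failures add $O(\varepsilon)$ to an expected risk.

We use two standard facts.

**(F1) Bernstein's inequality.** If $B\sim{\rm Bin}(n,p)$, then $|B-np|\le\sqrt{2np(1-p)t}+t$ with probability at least $1-2e^{-t}$.

**(F2) Relative deviations** [17, Section 5.1]. Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$, and take a family of sets with growth function $\Pi$. With probability at least $1-\delta$, all its members satisfy
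$$|\hat\mu(S)-\mu(S)|\lesssim\sqrt{\min\{\mu(S),\hat\mu(S)\}\,t/n}+t/n,\qquad t=\log(8\Pi(2n)/\delta).$$

By Sauer's lemma, $\mathcal S$ has $\Pi(n)\le(n+1)^d$. For $n\le mr$ and $\delta=1/m$, we therefore have $t\lesssim mb$ for $\mathcal S$, for its complements, and for its symmetric differences.

## 4 A Unified View of Flattening and Max Pooling

### 4.1 The Unified Formulation

The negative bags provide a clean sample from $N$. The difficult coordinate of the ROC curve is thus the false negative rate, which we scale as
$$U(S)=\lambda P(S^c).$$
Choose a *screen* $C\subseteq S$, and say that a bag *survives* if none of its instances lies in $C$.

**Theorem 1 (unified formulation).** *Suppose $N(C)<1$. Let $\alpha$ be the probability that a bag survives, and $\alpha_0$ the probability that it survives and is negative. Let $y$ and $y_0$ be the expected fractions of its instances outside $S$, conditionally on these two events. Then*
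$$U(S)=r\big(\alpha^{1/r}y-\alpha_0^{1/r}y_0\big).$$

*Proof.* By independence, $\alpha=M(C^c)^r$ and $y=M(S^c)/M(C^c)$. Likewise, $\alpha_0=((1-\pi)N(C^c))^r$ and $y_0=N(S^c)/N(C^c)$. The right side is $r(M(S^c)-(1-\pi)N(S^c))=r\pi P(S^c)$. ∎

Replacing the four quantities by empirical frequencies gives the estimator
$$\hat U(C,S)=r\big(\hat\alpha^{1/r}\hat y-\hat\alpha_0^{1/r}\hat y_0\big),\tag{3}$$
which we set to zero if no negative bag survives. We write $\hat\rho(C)=\hat\alpha-\hat\alpha_0$ for the fraction of bags that are positive survivors.

### 4.2 Specialization to Common Cases

**Flattening.** With $C=\emptyset$, every bag survives and (3) depends only on the two merged sets. Every negative instance in a positive bag contributes noise.

**Max pooling.** With $C=S=\{f>t\}$, we have $\hat y=\hat y_0=1$, and (3) depends only on the bag labels and maxima. Almost no bag survives once $N(S)\gg1/r$, so only the beginning of the ROC curve is observed.

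**Screening.** Take for $C$ the top-ranked part of $S$, with $N(C)$ at most about $1/r$. A constant fraction of the negative bags survive. If the model is good, few positive bags survive, and most of the noise is removed.

**Summary.** Table 1 lists the rates proved below.

*Table 1. Minimax excess risk, omitting logarithms and truncation at 1.*

| Input | Rate | At $\xi=\sqrt\varepsilon$ | Results |
|---|---|---|---|
| Merged sets ($r\ge2$) | $\Psi_{\rm flat}(\varepsilon,\xi)$ | $\varepsilon^{1/2}$ | Theorems 4 and 7 |
| Bag maxima ($r\ge4\log 8m$) | at least $\varepsilon+\xi$ | at least $\varepsilon^{1/2}$ | Proposition 8 |
| Bags | $\Psi(\varepsilon,\xi)$ | at most $\varepsilon^{2/3}$ | Theorems 6 and 10 |

## 5 Theoretical Analyses

In this section, we (1) quantify the noise removed by a screen, (2) bound the excess risk attainable after flattening, and (3) prove the lower bounds.

### 5.1 Variance Reduction

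**Theorem 2 (variance reduction).** *Fix $C\subseteq S$ with $N(C)\le1/(2r)$, and let $b$ be below a small universal constant. With probability $1-O(e^{-3mb})$, we have $\hat\rho(C)+b\asymp U(C)+b$ and*
$$|\hat U(C,S)-U(S)|\lesssim\sqrt{b\,(U(C)+b)\,(1+rN(S))}.$$

*Proof.* We apply (F1) a bounded number of times with $t=3mb$. Write $D=C^c$ and $\delta=\sqrt{b(U(C)+b)}$, and note that $U(S)\le U(C)\le1$.

We have $M(D)\ge\alpha\ge\alpha_0\ge\frac14(1-\frac1{2r})^r\ge\frac18$. A positive survivor contains a positive instance in $D$, so $\alpha-\alpha_0\le U(C)$. Counting survivors with exactly one positive gives $\alpha-\alpha_0\ge\alpha_0U(C)$.

Let $m_0$ and $m_1$ be the numbers of negative and positive survivors, and let $m'=m_0+m_1$. By (F1),
$$m_0\ge m/16,\qquad m_1/m+b\asymp U(C)+b,\qquad|\hat\alpha-\alpha|\lesssim\sqrt b.$$
This proves the first claim.

Among the instances of the survivors, let $K$ count the positives and $K'$ the positives outside $S$. The positive survivors contain $n_1=rm_1-K$ negatives. Let $G$ count those outside $S$. Then $rm'\hat y=K'+G+rm_0\hat y_0$. With $\hat\pi_D=1-(m_0/m')^{1/r}$, substitution into (3) gives
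$$\frac{\hat U(C,S)}{\hat\alpha^{1/r}}=\frac{K'}{m'}+\Big(r\hat\pi_D-\frac K{m'}\Big)\hat y_0+\frac{G-n_1\hat y_0}{m'}.\tag{4}$$

Condition on which bags survive. Their labeled instances are independent draws conditioned on $X\in D$. The positive rate is $\pi_D=\pi P(D)/M(D)$, and $r\pi_D\le8U(C)$. By (F1),
$$\frac{K'}{m'}=\frac{U(S)}{M(D)}+O(\delta),\qquad\frac K{m'}=r\pi_D+O(\delta),\qquad\frac{m_0}{m'}=(1-\pi_D)^r+O(\delta).$$
The map $z\mapsto rz^{1/r}$ is $16$-Lipschitz on $[1/16,1]$, and $(1-\pi_D)^r=\alpha_0/\alpha\ge1/8$. Hence $r\hat\pi_D=r\pi_D+O(\delta)$, and the second term of (4) is $O(\delta)$.

Now condition also on the instance labels. Then $G\sim{\rm Bin}(n_1,y_0)$ and $rm_0\hat y_0\sim{\rm Bin}(rm_0,y_0)$, with $1-y_0\le2N(S)$. Since $n_1\le rm_1$, (F1) gives
$$\frac{|G-n_1y_0|+n_1|\hat y_0-y_0|}{m'}\lesssim\sqrt{b\,\frac{m_1}m\,rN(S)}+b\lesssim\delta\sqrt{1+rN(S)}.$$

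Finally, multiply (4) by $\hat\alpha^{1/r}=M(D)+O(\sqrt b)$, and use $\sqrt b\,U(S)\le\delta$. ∎

The screen thus multiplies the squared noise level by roughly $P(C^c)$, the fraction of positives that it misses.

### 5.2 Excess Risk after Flattening

We first parametrize the ROC curve in a way that allows ties. Let $x_1,\dots,x_n$ be the instances of the negative bags, with empirical measure $\hat N$. For $f\in\mathcal F$, list the $2n$ sets $\{f>f(x_i)\}$ and $\{f\ge f(x_i)\}$, with repetitions, as $S_1\subseteq\dots\subseteq S_{2n}$. For $v\in(0,1]$, define
$$S_f(v)=S_{\lceil2nv\rceil},\qquad\varphi_f(v)=P(S_f(v)^c),\qquad\tilde R(f)=\int_0^1\varphi_f(v)\,dv.$$
The function $\varphi_f$ is nonincreasing, and $\tilde R(f)$ is the AUC risk with $\hat N$ in place of $N$. In particular, $\mathbb E[\tilde R(f)\mid n]=R(f)$ for $n\ge1$. If $n=0$, our learners return an arbitrary model.

**Lemma 3.** *We have $\hat N(S_f(v))\le2v$. With high probability, $n\ge mr/8$ and, for all $f$ and $v$,*
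$$N(S_f(v))\le4v+O(b/r),\qquad|\tilde R(f)-R(f)|\lesssim\sqrt{\min\{R(f),\tilde R(f)\}\,b/r}+b/r.$$

*Proof.* For $j\le n$, the strict level sets at the $j$ largest sample scores each have $\hat N$-mass at most $(j-1)/n$. So $\hat N(S_j)\le(j-1)/n$, which also holds trivially for $j>n$. This gives the first claim.

The bound on $n$ follows from (F1). Given $n$, the $x_i$ are independent draws from $N$, so (F2) gives the bound on $N(S_f(v))$. For the last claim, write
$$R(f)=\tfrac12\mathbb E_{X\sim P}\big[N(f>f(X))+N(f\ge f(X))\big],$$
apply (F2) inside the expectation, and use Jensen's inequality. ∎

**Theorem 4 (excess risk after flattening).** $\mathfrak M_{\rm flat}\lesssim\Psi_{\rm flat}(\tilde\varepsilon,\xi)$.

*Proof.* Let $\hat M$ be the empirical measure of all instances, and let $\tilde P=(\hat M-(1-\pi)\hat N)/\pi$. For a parameter $w\in(0,1]$, let $\hat f$ maximize $\int_0^w\tilde P(S_f(v))\,dv$. This is a corrected one-way partial AUC [19], and it uses only the merged sets.

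Let $K(S)$ count the positive instances in $S$, and let $K$ be their total number. Let $\hat N_1$ be the empirical measure of the $n_1$ negatives in positive bags. Since $K+n_1+n=mr$,
$$\frac K{m\lambda}-\tilde P(S)=\frac{K(S^c)}{m\lambda}-\frac{n_1(\hat N_1(S)-\hat N(S))}{m\lambda}-\Big(1-\frac K{m\lambda}\Big)\hat N(S).$$
By (F1), with high probability $n_1\lesssim rm\lambda$ and $|1-K/(m\lambda)|\lesssim\sqrt{\tilde\varepsilon}$.

Apply (F2) to the sets $S^c\times\{1\}$. It shows that the first term on the right is $P(S^c)+O(\sqrt{\tilde\varepsilon P(S^c)}+\tilde\varepsilon)$. Apply it also to $\hat N_1$ and $\hat N$, conditionally on the labels. It shows that the second term is $O(\sqrt{\tilde\varepsilon rN(S)}+\tilde\varepsilon)$. With Lemma 3, we obtain for all $f$ and $v\le w$,
$$\Big|\frac K{m\lambda}-\tilde P(S_f(v))-\varphi_f(v)\Big|\lesssim\sqrt{\tilde\varepsilon\varphi_f(v)}+\Delta,\qquad\Delta=\sqrt{\tilde\varepsilon rw}+\tilde\varepsilon.$$

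The offset $K/(m\lambda)$ does not depend on $f$. Writing $A(f)=w^{-1}\int_0^w\varphi_f$, we therefore have
$$A(\hat f)-A(f)\lesssim\sqrt{\tilde\varepsilon A(\hat f)}+\sqrt{\tilde\varepsilon A(f)}+\Delta\qquad\text{for all }f\in\mathcal F.$$
For $w=1$ we have $A=\tilde R$, and Lemma 3 gives excess risk $O(\sqrt{\tilde\varepsilon r})$.

For general $w$, the last display implies $A(\hat f)\lesssim A(f)+\Delta$. Monotonicity of $\varphi_f$ gives $\tilde R\le A\le\tilde R/w$, so $R(\hat f)\lesssim\tilde R(f)/w+\Delta$. Taking expectations and then the infimum over $f$ yields $\mathbb ER(\hat f)\lesssim L/w+\Delta$.

If $0<(\xi^2/\tilde\varepsilon)^{1/3}\le r$, set $rw$ equal to this number, which gives $O((\tilde\varepsilon\xi)^{1/3}+\tilde\varepsilon)$. If the number exceeds $r$, the square root is the smaller term in (2), and we take $w=1$. If $\xi=0$, take $rw=\tilde\varepsilon$. ∎

Ignoring the low-ranked part of the contaminated set thus improves on $(\varepsilon r)^{1/2}$ when $L$ is small. This supports the intuition behind rpAUC.

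### 5.3 Lower Bounds

Throughout this subsection, $d\ge4$ and $\varepsilon$ is below a small universal constant. We write $c$ for a sufficiently small universal constant.

All the bounds use one construction. Let $k=d-2\ge d/2$ and let $Q\ge2$ be an integer. The instance space consists of two points $\star,\diamond$ and the *cells* $[k]\times[Q]$. The cells have total $M$-mass $h\ge1/4$, and each has mass $\beta=h/(kQ)$. For $\sigma\in[Q]^k$, define $\eta_\sigma(x)=\Pr(Y=1\mid X=x)$ by
$$\eta_\sigma(\star)=1,\qquad\eta_\sigma(\diamond)=\eta_\diamond,\qquad\eta_\sigma(j,i)=\gamma_0+\gamma\,\mathbb I[i=\sigma_j].$$
We parametrize these values by masses $u$ and $s$:
$$\gamma=\pi uQ/h,\qquad\eta_\diamond M(\diamond)+\gamma_0h=\pi s,\qquad M(\star)=\pi(1-s-u).$$
The class prior is then $\pi$. Unless stated otherwise, $M(\diamond)\le1/4$ and the cells take all the remaining mass.

Let $\mathcal F=\{\eta_\sigma\}$ and $H_\sigma=\{(j,\sigma_j):j\in[k]\}$. On the cells, a level set is empty, full, or some $H_\sigma$. Only the full set contains two cells of one row, so at most $k$ cells can be shattered. The VC dimension is therefore at most $k+2=d$.

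The scorer $\eta_\sigma$ is optimal among all scorers, as (6) below shows. Comparing it with the indicator of $\star$ gives $R^*\le s+u$. When $\gamma_0=0$, we compare it with the ordering $\star>\diamond>H_\sigma>\text{other cells}$ and use $N\le2M$. We record the resulting bound together with a consequence of the definitions:
$$R^*\le2(s+u)M(\diamond)+\frac uQ\quad\text{if }\gamma_0=0,\qquad\qquad mr\beta\gamma=\frac{m\lambda u}k\le\frac{2u}\varepsilon.\tag{5}$$

**Lemma 5.** *Suppose that the laws of the learner's input are within total variation distance $1/8$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then its expected excess risk is at least $u/32$ for some $\sigma$.*

*Proof.* Since $\ell_{01}(z)+\ell_{01}(-z)=1$, every scorer $g$ satisfies
$$\pi(1-\pi)(R(g)-R(\eta_\sigma))=\sum_{\eta_\sigma(x)>\eta_\sigma(x')}M(x)M(x')(\eta_\sigma(x)-\eta_\sigma(x'))\,\ell_{01}(g(x)-g(x')).\tag{6}$$
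Let ${\rm rk}_g(x)\in[0,1]$ be the average of $\ell_{01}(g(x)-g(x'))$ over all cells $x'$. Its average over the cells $x$ is $1/2$. In (6), keep only the pairs where $x\in H_\sigma$ and $x'$ is a cell outside $H_\sigma$. The losses over $H_\sigma\times H_\sigma$ sum to $k^2/2$, so
$$R(g)-R^*\ge uh\Big(\frac1k\sum_j{\rm rk}_g(j,\sigma_j)-\frac1{2Q}\Big).$$

Draw $\sigma$ uniformly. Generating the data with the $j$-th coordinate resampled changes $\mathbb E\,{\rm rk}_{\hat f}(j,\sigma_j)$ by at most $1/8$. It also makes $\hat f$ independent of $\sigma_j$ without changing the law of $\hat f$. Averaging over $j$, the expected bracket is at least $\frac12-\frac18-\frac14=\frac18$. ∎

Below, $z$ and $z'$ denote the two cells on which neighboring $\eta_\sigma$ and $\eta_{\sigma'}$ differ. We use the squared Hellinger distance $H^2=\sum(\sqrt p-\sqrt{p'})^2$. It is subadditive over independent observations, and $H$ bounds the total variation distance.

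**Theorem 6 (lower bound for all learners).** *We have $\mathfrak M\gtrsim\varepsilon$ and*
$$\mathfrak M\gtrsim\frac{\min\{1,\Psi(\varepsilon,\xi)\}}{\log(1/\varepsilon)}.$$

*Proof.* *The term $\varepsilon$.* Take $s=0$, $u=\varepsilon/32$, $Q=\lceil1/(4\pi u)\rceil$ and $h=Q\pi u$, and give the remaining mass to $\diamond$. Then $\gamma=1$ and $R^*=0$. The two samples can be coupled to agree unless an instance falls in $\{z,z'\}$. By (5), this has probability at most $2mr\beta\le1/8$. Lemma 5 applies.

*Large bags.* Let $J=24\log(1/\varepsilon)$ and suppose $r\ge4J$. Put $\zeta=\xi/J$ and $\bar\zeta=\min\{\zeta,1\}$. Since $\Psi(\varepsilon,\zeta)\ge\Psi(\varepsilon,\xi)/J$, it suffices to prove $\mathfrak M\gtrsim\min\{1,\Psi(\varepsilon,\zeta)\}$. If $\zeta<\varepsilon$, the first step does this. Otherwise, take
$$\gamma_0=0,\qquad M(\diamond)=J/r,\qquad s=\bar\zeta/8,$$
$$\omega=\min\{r,(\zeta^2/(\varepsilon\bar\zeta))^{1/3}\}\ge1,\qquad Q=\lceil2r/\omega\rceil,\qquad u=c\min\{1,\sqrt{\varepsilon\bar\zeta\omega}\}.$$
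Here $\sqrt{\varepsilon\bar\zeta\omega}=\Psi(\varepsilon,\zeta)-\varepsilon$. We have $u\le c\bar\zeta$ and $u\omega\le c\zeta$, so (5) gives $R^*\le L$. Also $\eta_\diamond=\lambda s/J$ and $\gamma\le12\lambda u/\omega\le1/2$. The point $\diamond$ costs little AUC, but it occurs in almost every bag and offers a competing explanation for a positive label.

The instances of a bag have the same law under $\sigma$ and $\sigma'$. Condition on them, and let $n_x$ count the copies of $x$. If $\star$ occurs, then $Z=1$ under both laws. Otherwise, $Z$ is the indicator that a Poisson variable is nonzero. Its means under the two laws are
$$t=t_0+gn_z\quad\text{and}\quad t'=t_0+gn_{z'},\qquad\text{where }g=-\log(1-\gamma)\le2\gamma\text{ and }t_0\ge\eta_\diamond n_\diamond.$$
By data processing, the conditional squared Hellinger distance is at most
$$2\big(1-e^{-(\sqrt t-\sqrt{t'})^2/2}\big)\le(\sqrt t-\sqrt{t'})^2\le\min\{(t-t')^2/t_0,\ |t-t'|\}.$$

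Use the first bound when $n_\diamond\ge J/2$, and the second otherwise. We have $\mathbb E(n_z-n_{z'})^2=2r\beta$. By Chernoff's bound,
$$\mathbb E\big[(n_z+n_{z'})\mathbb I[n_\diamond<J/2]\big]=2r\beta\Pr({\rm Bin}(r-1,J/r)<J/2)\le2r\beta e^{-J/24}=2r\beta\varepsilon.$$
For the whole sample, (5) now yields
$$H^2\le m\Big(\frac{16\gamma^2r\beta}{\lambda s}+4\gamma r\beta\varepsilon\Big)\lesssim\frac{u^2}{\varepsilon s\omega}+u\lesssim c.$$
Lemma 5 and the first step give the claim.

*Small bags.* If $r<4J$, then $\Psi(\varepsilon,\xi)\le\varepsilon+4J\sqrt{\varepsilon L}$. It remains to prove $\mathfrak M\gtrsim\sqrt{\varepsilon L}$ for $L\ge\varepsilon$. Take $M(\diamond)=0$, $Q=2$, $s=L/8$ and $u=c\sqrt{\varepsilon L}$. Then $R^*\le s+u\le L$ and $\gamma\le\gamma_0\le1/8$. Even if all instance labels are revealed,
$$H^2\lesssim mr\beta\gamma^2/\gamma_0\lesssim u^2/(\varepsilon s)\lesssim c^2.$$
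Lemma 5 completes the proof. ∎

**Theorem 7 (lower bound for flattening).** *If $r\ge2$, then $\mathfrak M_{\rm flat}\gtrsim\min\{1,\Psi_{\rm flat}(\varepsilon,\xi)\}$.*

*Proof.* Since $\mathfrak M_{\rm flat}\ge\mathfrak M\gtrsim\varepsilon$, we may assume $\xi\ge\varepsilon^2$. Take $s=M(\diamond)=0$ and
$$\omega=\min\{r,(\xi^2/\varepsilon)^{1/3}\}\ge\varepsilon,\qquad Q=\lceil2r/\omega\rceil,\qquad u=c\min\{1,\sqrt{\varepsilon\omega}\}.$$
Here $\sqrt{\varepsilon\omega}=\Psi_{\rm flat}(\varepsilon,\xi)-\varepsilon$. We have $u\omega\le c\xi$ and $u\le c\omega$. Hence $R^*\le L$ and $\gamma\le12\lambda u/\omega\le1/2$.

Merge $z$ and $z'$ into one cell. The resulting fully labeled sample has the same law under $\sigma$ and $\sigma'$, and we condition on it. Suppose the merged cell holds $K$ positives, $n_1$ negatives from positive bags, and $n_0$ negatives from negative bags. The learner's input is then determined by the number of copies of $z$ in each of its two sets.

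Under one law, all $K$ positives are at $z$, and each negative is at $z$ independently with probability $(1-\gamma)/(2-\gamma)$. Under the other, the roles of $z$ and $z'$ are exchanged. By Pinsker's inequality, replacing the negatives' probabilities by $1/2$ in both laws costs at most $\gamma\sqrt{2(n_0+n_1)}$ in total variation.

What remains is a shift of ${\rm Bin}(n_1,1/2)$ by $K$. By unimodality, a unit shift has total variation equal to the largest atom, which is $O((n_1+1)^{-1/2})$. The conditional distance is thus
$$O\big(\gamma\sqrt{n_0+n_1}+K/\sqrt{n_1+1}\big).$$

We have $\mathbb E(n_0+n_1)\le2mr\beta$ and $\mathbb EK=mr\beta\gamma$. A bag contains exactly one $\star$ with probability at least $\lambda/8$. As $m\lambda=d/\varepsilon$ is large, there are at least $m\lambda/16$ such bags with probability at least $0.99$. On this event, given the positions of all copies of $\star$, the count $n_1$ dominates ${\rm Bin}(T,\beta)$ with $T\ge mr\lambda/32$. Moreover, $\mathbb E(1+{\rm Bin}(T,\beta))^{-1}\le1/(T\beta)$.

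Two applications of Markov's inequality give $K/\sqrt{n_1+1}\lesssim\gamma\sqrt{mr\beta/\lambda}$ with probability at least $0.97$. By (5), the total variation distance is at most
$$0.03+O\big(\gamma\sqrt{mr\beta/\lambda}\big)\le0.03+O\big(u/\sqrt{\varepsilon\omega}\big)\le1/8.$$
Lemma 5 completes the proof. ∎

The noise in this proof comes from bags that contain $\star$. A learner that sees the bags can discard them.

**Proposition 8 (lower bound for max pooling).** *Let $J=\log(8m)$. If $r\ge4J$, then $\mathfrak M_{\max}\gtrsim\min\{1,\varepsilon+\xi/J\}$.*

*Proof.* The term $\varepsilon$ follows from Theorem 6. For $\xi>0$, take $\gamma_0=0$, $M(\diamond)=J/r$, $s=\frac18\min\{1,\xi/J\}$, $u=s/16$ and $Q=\lceil r/J\rceil$. Then $R^*\le L$ by (5), and $\gamma\le\eta_\diamond/2$.

On a bag containing $\diamond$, every $f\in\mathcal F$ has maximum $1$ if $\star$ occurs and $\eta_\diamond$ otherwise. The joint law of $Z$ and the indicators that $\star$ and $\diamond$ occur does not depend on $\sigma$. The total variation distance is therefore at most the probability that some bag misses $\diamond$, which is at most $me^{-J}=1/8$. Apply Lemma 5. ∎

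In each construction, $M$ does not depend on $\sigma$, and $\mathcal F$ contains a Bayes-optimal scorer. The lower bounds thus hold even with unlimited unlabeled data and a correctly specified model.

## 6 Screened AUC for Optimal Multi-Instance Ranking

Section 5 shows that an optimal learner must use more than the merged sets or the bag maxima. We now build one from the estimator (3).

Split the bags into two halves, and write $m$ for the size of each; this affects only constants. The first half defines the sets $S_f(v)$. For each trace of $\mathcal S$ on the $mr$ instances of that half, fix one representative in $\mathcal S$. Write $S^\dagger$ for the representative with the same trace as $S$. The representatives serve only to permit a union bound. With $\tau=1/(16r)$, put
$$C_f(v)=S_f(\min\{v,\tau\})^\dagger,\qquad S'_f(v)=S_f(v)^\dagger\cup C_f(v).$$
The second half is used to compute $\hat U$ and $\hat\rho$.

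**Definition 9.** For a sufficiently large universal constant $c_1$, the *screened AUC risk* is
$$\hat R^{\rm(sc)}(f)=\int_0^1\Big[\hat U(C_f(v),S'_f(v))-c_1\sqrt{b\,(\hat\rho(C_f(v))+b)(1+rv)}\Big]_+dv.$$

The positive part is borrowed from rpAUC. When rpAUC trims only the positive set, its risk is, up to scaling, the integral of the positive part of the contaminated false negative rate minus a constant. Definition 9 uses a screened estimate of the false negative rate, and trims it by its own uncertainty.

> **Algorithm 1: Screened AUC optimization**
>
> **Input:** labeled bags, the class $\mathcal F$, and the dimension bound $d$.
> 1. Form $C_f(v)$ and $S'_f(v)$ from the first half of the bags.
> 2. For each $f$ and $v$, evaluate (3) on the second half with screen $C_f(v)$.
> 3. Return a minimizer $\hat f$ of $\hat R^{\rm(sc)}$ over $\mathcal F$.

The objective takes finitely many values on $\mathcal F$, so a minimizer exists.

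**Theorem 10 (excess risk of screening).** *With high probability, and hence also in expectation,*
$$R(\hat f)-R^*\lesssim\Psi(\tilde\varepsilon,rR^*).$$

*Proof.* In this proof, let $\xi=rR^*$ and $s=\bar\xi+\tilde\varepsilon$.

*Step 1: a confidence band.* By (F2) for symmetric differences, $M(S\triangle S^\dagger)\lesssim b/r$ for all $S\in\mathcal S$. The sets $C_f(v)$ and $S'_f(v)$ therefore differ from $S_f(\min\{v,\tau\})$ and $S_f(v)$, respectively, by $M$-mass $O(b/r)$. These changes move $U$ and $rN$ by $O(b)$. By Lemma 3,
$$N(C_f(v))\le4\tau+O(b/r)\le1/(2r),\qquad rN(S'_f(v))\lesssim rv+b.$$

There are at most $(mr+1)^{2d}\le e^{2mb}$ pairs of representatives, and they are independent of the second half. Theorem 2 thus holds with high probability for all the pairs $(C_f(v),S'_f(v))$ at once. For large $c_1$, the integrand of Definition 9, divided by $\lambda$, then lies between $[\varphi_f(v)-\delta_f(v)]_+$ and $\varphi_f(v)$, where
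$$\delta_f(v)=c_2\sqrt{\tilde\varepsilon\,(\varphi_f(\min\{v,\tau\})+\tilde\varepsilon)(1+rv)}$$
and $c_2$ is universal.

Write $\varphi=\varphi_{\hat f}$, $\delta=\delta_{\hat f}$ and $I=\int_0^1[\varphi-\delta]_+$. Minimality of $\hat f$ and Lemma 3 give
$$I\le\hat R^{\rm(sc)}(\hat f)/\lambda\le\inf_f\tilde R(f)\le R^*+O\big(\sqrt{R^*\tilde\varepsilon/r}+\tilde\varepsilon/r\big).\tag{7}$$
In particular, $rI\lesssim\xi+\tilde\varepsilon$. Since $\tilde R(\hat f)=I+\int_0^1\min\{\varphi,\delta\}$, it remains to bound the last integral.

*Step 2: the selected screen misses few positives.* On $(0,\tau]$, we have $\delta\le\varphi/2+O(\tilde\varepsilon)$. The average of $\varphi$ on this interval is therefore $O(rI+\tilde\varepsilon)$. It is also at most $1$, so it is $O(s)$. By monotonicity and Jensen's inequality,
$$\varphi(\tau)\lesssim s,\qquad\int_0^\tau\delta\lesssim\sqrt{\tilde\varepsilon s}.$$

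*Step 3: the rest of the curve.* On $[\tau,1]$, the function $\delta$ is nondecreasing and $\varphi$ is nonincreasing. Fix $\omega\in[1,r]$ and let $w=\omega/r$. Step 2 gives $\delta(w)\lesssim\sqrt{\tilde\varepsilon s\omega}$. Also $I\ge(w-\tau)(\varphi(w)-\delta(w))$, so
$$\varphi(w)\le\delta(w)+2I/w.$$
Bound $\min\{\varphi,\delta\}$ by $\delta(w)$ on $[\tau,w]$ and by $\varphi(w)$ on $(w,1]$. This yields
$$\int_0^1\min\{\varphi,\delta\}\lesssim\sqrt{\tilde\varepsilon s\omega}+\mathbb I[\omega<r]\,\frac{\xi+\tilde\varepsilon}\omega.$$

Choose $\omega=\min\{r,((\xi+\tilde\varepsilon)^2/(\tilde\varepsilon s))^{1/3}\}$, which is at least $1$. The right side is then $O(\Delta)$, where
$$\Delta=\sqrt{\tilde\varepsilon s\omega}=\min\{(\tilde\varepsilon s(\xi+\tilde\varepsilon))^{1/3},(\tilde\varepsilon sr)^{1/2}\}.$$

*Step 4: conclusion.* We have $\Delta\ge\sqrt{\tilde\varepsilon s}\ge\max\{\tilde\varepsilon,\sqrt{R^*\tilde\varepsilon/r}\}$. Thus (7) gives $\tilde R(\hat f)\le R^*+O(\Delta)$, and Lemma 3 gives $R(\hat f)\le R^*+O(\Delta)$.

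If $\xi\le\tilde\varepsilon$, then $\Delta\lesssim\tilde\varepsilon$. Otherwise, $s\le2\bar\xi$ and $\xi+\tilde\varepsilon\le2\xi$. In both cases, $\Delta\lesssim\Psi(\tilde\varepsilon,\xi)$. ∎

Since $\Psi$ is nondecreasing in $\xi$, Theorems 6 and 10 give the main result.

**Corollary 11 (minimax rate).** *For $d\ge4$ and $\varepsilon$ below a universal constant,*
$$\frac{\min\{1,\Psi(\varepsilon,rL)\}}{\log(1/\varepsilon)}\ \lesssim\ \mathfrak M\ \lesssim\ \log(3mr)\,\min\{1,\Psi(\varepsilon,rL)\}.$$
*Algorithm 1 attains the upper bound for all $L$ and $\pi$ simultaneously.*

In pooled testing, the number of labels $m$ is fixed and the bag size can be chosen.

**Corollary 12 (best bag size).** *Let $\varepsilon_1=d/(m\pi)\le1$. Then*
$$\min_{1\le r\le1/\pi}\Psi(\varepsilon_1/r,rL)\asymp d/m+\sqrt{\varepsilon_1L},$$
*and this order is attained at $r=\max\{1,\lfloor\min\{1/\pi,\sqrt{\varepsilon_1/L}\}\rfloor\}$.*

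*Proof.* The rate equals $\varepsilon_1/r+\min\{(\varepsilon_1L\bar\xi)^{1/3},(\varepsilon_1\bar\xi)^{1/2}\}$. Its first term is at least $d/m$, and its square-root term is at least $\sqrt{\varepsilon_1L}$. If $\xi\ge1$, the cube-root term is also at least $\sqrt{\varepsilon_1L}$. If $\xi<1$, the weighted AM–GM inequality gives
$$\varepsilon_1/r+(\varepsilon_1rL^2)^{1/3}\ge(\varepsilon_1/r)^{1/4}(\varepsilon_1rL^2)^{1/4}=\sqrt{\varepsilon_1L}.$$

For the upper bound, if $L\ge\varepsilon_1$, then $r=1$ gives at most $2\sqrt{\varepsilon_1L}$. Otherwise, the stated $r$ satisfies $\varepsilon_1/r\lesssim d/m+\sqrt{\varepsilon_1L}$ and $(\varepsilon_1rL^2)^{1/3}\le\sqrt{\varepsilon_1L}$. ∎

Balancing the bag labels by taking $r\asymp1/\pi$ is thus optimal for separable classes, but it can be costly otherwise. For $L=\pi=\sqrt{d/m}$, it gives the rate $(d/m)^{1/3}$, whereas the best bag size gives $(d/m)^{1/2}$.

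## 7 Conclusion and Future Work

We asked what multi-instance AUC optimization loses when the bags are flattened, and obtained two results.

1. The minimax excess risk from bags is (1), up to logarithms. The screened AUC risk attains it without knowing the class prior or the best risk.
2. The minimax excess risk after flattening is (2). The reduction to label noise is rate-optimal when $rL\le\varepsilon^2$ or $rL\ge1$, and it loses a factor of about $\varepsilon^{-1/3}$ at $rL=\varepsilon$.

These results are statistical. Algorithm 1 minimizes a nonconvex objective exactly, and we give no efficient implementation or experiments. The analysis assumes independent instances and $r\pi\le1$, and the lower bounds are for worst-case classes of a given dimension. Dependent bags, tractable surrogates and the exact logarithmic factors remain open.
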